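# The Weibull tail index at many sample sizes: exact risk and the constant one half

Claude

*Autonomous unpublished manuscript*

## Abstract

When the slowly varying part of a Weibull type distribution is controlled by an envelope $b$, the minimax error for the tail index is asymptotic to $b(\log n)$. The least favourable distributions change with $n$. We ask what happens when one distribution must serve for several sample sizes. For arbitrary weights on the sample sizes, the minimax weighted quadratic risk is shown to be asymptotic to the Dirichlet energy of an explicit concave majorant. In the long run, the error at every fixed distribution can be reduced to $\frac12 b(\log n)$ in root mean square over sample sizes, and $\frac12$ is optimal. We find the exact cost of this gain in maximal risk. One estimator comes arbitrarily close to $\frac12$ for all envelopes of negative index, whereas no estimator improves on the constant $1$ for all slowly varying envelopes.

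**Keywords:** Weibull tail index; Exact constants; Individual lower bounds; Hardy's inequality; Adaptation.

**MSC2020 Subject Classification:** primary 62G32; 62C20; secondary 62G20; 62L12.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent positive random variables with distribution function $F=1-e^{-H}$. Suppose that the generalized inverse $h=H^{\leftarrow}$ satisfies

$$h(s)=s^{\theta}\exp\int_1^s\frac{\eta(v)}{v}\,dv,\qquad s\ge1, \tag{1}$$

where $\eta$ vanishes at infinity. The number $\theta$ is the Weibull tail index of $F$. By an *envelope of index* $\rho\in(-\infty,0]$ we mean a locally absolutely continuous function $b$ on $[1,\infty)$, strictly decreasing to $0$, with $sb'(s)/b(s)\to\rho$. Fix $0<\theta_1<\theta_2$, and let $\mathcal F(b)$ be the set of distributions satisfying (1) with $\theta\in(\theta_1,\theta_2)$ and $|\eta|\le b$. An estimator is a sequence $\hat\theta=(\hat\theta_n)_{n\ge4}$, where $\hat\theta_n$ is a function of $X_1,\dots,X_n$. We write

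$$b_n=b(\log n),\qquad R_n(F)=\mathbb E_F(\hat\theta_n-\theta)^2 .$$

Mercadier and Soulier [2011] identified $b_n$ as the asymptotic minimax error, constant included, and showed that kernel estimators attain it. Reduced-bias estimators have been studied by Diebolt et al. [2008] and, more recently, by Henriques-Rodrigues et al. [2023]. Their guarantees require second order regular variation, so they do not cover $\mathcal F(b)$, where $\eta$ may oscillate freely.

The minimax lower bound comes from two distributions that agree over the range of a sample of size $n$ and separate just beyond it. A larger sample tells them apart. This suggests a question which seems not to have been considered: *how difficult can one distribution be at many sample sizes?* In other nonparametric problems, lower rates for a fixed distribution were obtained by Antos et al. [2000], and the gap between fixed-parameter and minimax asymptotics was studied by Brown et al. [1997]. In the Weibull model the question has an exact answer, for every way of weighting the sample sizes.

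Section 2 gives lower bounds. Section 3 matches them by transforming a sequence of kernel estimators. It turns out that the minimax error can be halved on average at every $F\in\mathcal F(b)$, and that no asymptotically minimax estimator can guarantee any part of this gain. Section 4 determines when the gain is available without knowing $b$. Proofs are in Section 5.

## 2 Lower bounds

Let $w=(w_n)$ be nonnegative weights with finite support $n_1<\dots<n_K$. Put

$$W_i=w_{n_1}+\dots+w_{n_i},\qquad x_i=1/W_i,\qquad x_{K+1}=0 .$$

Let $\varphi$ be the least concave function on $[0,x_1]$ such that $\varphi(0)=0$ and $\varphi(x_i)\ge b_{n_i}$ for $1\le i\le K$. It is piecewise linear, and it is increasing because $b_{n_1}$ is the largest ordinate. Define

$$V(w)=\int_0^{x_1}\varphi'(x)^2\,dx . \tag{2}$$

**Theorem 2.1.** *There is a sequence $\epsilon_n\to0$, depending only on $b,\theta_1,\theta_2$, such that for all weights $w$ and all estimators,*

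$$\sup_{F\in\mathcal F(b)}\sum_n w_nR_n(F)\ge(1-\epsilon_{n_1})V(w).$$

*Remark 1.* Extend $\varphi$ by a constant beyond $x_1$, and set $x_0=\infty$. Then $w_{n_i}=\int_{x_i}^{x_{i-1}}x^{-2}dx$. Hardy's inequality [Hardy et al., 1952, Theorem 327] is the second step in

$$\sum_n w_nb_n^2\le\int_0^\infty\frac{\varphi(x)^2}{x^2}\,dx\le4\int_0^\infty\varphi'(x)^2\,dx=4V(w). \tag{3}$$

Thus no weighting can save more than a factor $4$ on the sum of the minimax risks.

*Example 1.* If $w$ is a unit mass at $n$, then $\varphi$ is linear and $V(w)=b_n^2$. This is the constant of Mercadier and Soulier [2011], for quadratic loss.

*Example 2.* Let $b(s)=1/s$, fix $p>1$, and take $w_n=1/n$ for $m\le n\le m^p$. As $m\to\infty$, with both axes multiplied by $\log m$, the majorant tends to $x/(1+x)$ for $x\ge1/(p-1)$ and is linear to the left of that point. Hence $V(w)/\sum w_nb_n^2\to(1+p^{-1}+p^{-2})/3$. For sample sizes between $m$ and $m^2$, the ratio is $7/12$.

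To follow a fixed distribution through all sample sizes, we give equal weight to each halving of the minimax error. Set

$$d_n=\log\frac{b_{n-1}}{b_n},\qquad D_N=\sum_{n=5}^Nd_n,\qquad\langle y_n\rangle_N=\frac1{D_N}\sum_{n=5}^Nd_ny_n .$$

Then $d_n\to0$ and $D_N\to\infty$. If $\rho<0$, then $d_n\sim|\rho|/(n\log n)$. The *maximal* and *average* constants of an estimator are

$$M(\hat\theta,b)=\limsup_{n\to\infty}\sup_{F\in\mathcal F(b)}\frac{R_n(F)^{1/2}}{b_n},\qquad A(\hat\theta,b)=\sup_{F\in\mathcal F(b)}\limsup_{N\to\infty}\Big\langle\frac{R_n(F)}{b_n^2}\Big\rangle_N^{1/2}.$$

**Theorem 2.2.** *There is a probability measure $\Pi$ on $\mathcal F(b)$ such that, for every estimator and $\Pi$-almost every $F$, with $\mathbb P_F$-probability one,*

$$\limsup_{n\to\infty}\frac{|\hat\theta_n-\theta|}{b_n}\ge1,\qquad\liminf_{N\to\infty}\Big\langle\frac{(\hat\theta_n-\theta)^2}{b_n^2}\Big\rangle_N\ge\frac14 .$$

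*In particular, $A(\hat\theta,b)\ge1/2$.*

The first assertion explains why we average: a fixed distribution can force the full minimax error infinitely often. The next bound is a constrained risk inequality in the spirit of Brown and Low [1996].

**Proposition 2.3.** *Every estimator satisfies $M(\hat\theta,b)\ge1$ and $M(\hat\theta,b)+A(\hat\theta,b)\ge2$.*

## 3 Extrapolated kernel estimates

We start from the rectangular kernel estimator of Gardes and Girard [2006] and Mercadier and Soulier [2011]. In terms of the order statistics of the first $m$ observations, it is

$$\hat\theta_{m,k}=\frac{k^{-1}\sum_{i=1}^k\log(X_{m-i+1,m}/X_{m-k,m})}{\int_0^1\{\log(m/k)-\log v\}^{-1}dv}. \tag{4}$$

For $2^j\le n<2^{j+1}$, let $T_n$ be the projection on $[\theta_1,\theta_2]$ of $\hat\theta_{m,k}$, with $m=2^j$ and $k=\lfloor2^{\sqrt j}\rfloor$. This estimator does not depend on $b$. Lemma 5.1 gives deterministic numbers $B_n$, with $B_n/b_n\downarrow1$, which bound $|T_n-\theta|$ with high probability. To *clip* an estimate at sample size $n$ means to project it on $[T_n-B_n,T_n+B_n]\cap[\theta_1,\theta_2]$.

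All our estimators iterate one step. Its inputs are a previous centre $c'$, radii $r'>r>0$, a new estimate $T$, and a number $q\in(0,1)$. Its outputs are a new centre $c$ and an estimate $a$:

$$c=\text{the point of }[c'-(r'-r),\,c'+(r'-r)]\text{ nearest to }T,\qquad a=c+\frac q{1-q}(c-c'). \tag{5}$$

Given weights $w$, put $r_i=(B_{n_1}/b_{n_1})\varphi(x_i)$ and $c_1=a_1=T_{n_1}$. For $i\ge2$, obtain $(c_i,a_i)$ from (5) with

$$(c',r',r,T,q)=(c_{i-1},\,r_{i-1},\,r_i,\,T_{n_i},\,W_{i-1}/W_i).$$

Estimate $\theta$ at sample size $n_i$ by the clipped value of $a_i$.

**Theorem 3.1.** *There is a sequence $\epsilon_n\to0$, depending only on $b,\theta_1,\theta_2$, such that for all weights $w$ this estimator satisfies*

$$\sup_{F\in\mathcal F(b)}\sum_nw_nR_n(F)\le(1+\epsilon_{n_1})V(w).$$

Together, Theorems 2.1 and 3.1 show that, uniformly in $w$ as $n_1\to\infty$,

$$\inf_{\hat\theta}\sup_{F\in\mathcal F(b)}\sum_nw_n\,\mathbb E_F(\hat\theta_n-\theta)^2\sim\int_0^{x_1}\varphi'(x)^2\,dx. \tag{6}$$

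Call (5) a *half step* when $q=(r/r')^2$. Extrapolating linearly from $(r',c')$ and $(r,c)$ to radius zero would give a full bias correction. When $r/r'$ is close to $1$, a half step applies about half of that correction. Half steps yield the following result.

**Theorem 3.2.** *For each envelope $b$ and each $\gamma\in[0,1/2]$, there is an estimator with*

$$M(\hat\theta,b)=1+\gamma,\qquad A(\hat\theta,b)=1-\gamma .$$

*Consequently, an estimator with $M\le M_0$ and $A\le A_0$ exists if and only if $M_0\ge1$, $A_0\ge1/2$ and $M_0+A_0\ge2$.*

*Remark 2.* These estimators depend on the order of the observations. Averaging $\hat\theta_n$ over permutations of the sample removes this dependence and, by Jensen's inequality, increases no $R_n(F)$.

## 4 Data driven choice of the envelope

We now select the radii by requiring that a family of intervals intersect. This is a device of Lepski type; see Goldenshluger and Nemirovski [1997] and, for a related rule in tail estimation, Drees and Kaufmann [1998]. Our trial envelopes decrease slightly faster than every envelope of finite index, and are raised whenever the data contradict them.

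Fix $\epsilon\in(0,1/20]$ and put

$$t_n=\log\log n,\qquad\tau_n=t_n^{1+\epsilon^2},\qquad r_n(\lambda)=\theta_2e^{-\lambda\tau_n}.$$

Say that $\lambda\in(0,1/\tau_4]$ is *compatible at $n$* if the intervals $[T_m-r_m(\lambda),T_m+r_m(\lambda)]$, $4\le m\le n$, have a common point. Let $\lambda_n^*$ be the largest compatible value. It is nonincreasing in $n$. It is at least $(\log2)/\tau_n$, since for that value all the intervals contain $\theta_2/2$. Round it down by setting

$$\delta_n=\epsilon\,2^{-\lceil\log_2\tau_n\rceil},\qquad\lambda_n=\delta_n\lfloor\lambda_n^*/\delta_n\rfloor>0,\qquad r_n=r_n(\lambda_n).$$

If $n=4$ or $\lambda_n\ne\lambda_{n-1}$, call $n$ a *restart* and put $c_n=a_n=T_n$. Otherwise obtain $(c_n,a_n)$ by a half step with $(c',r',r,T)=(c_{n-1},r_{n-1},r_n,T_n)$. Let $\hat\theta_n^{\epsilon}$ be the projection of $a_n$ on $[\theta_1,\theta_2]$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every envelope $b$ of negative index and every $F\in\mathcal F(b)$, almost surely,*

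$$\limsup_{N\to\infty}\Big\langle\frac{(\hat\theta_n^\epsilon-\theta)^2}{b_n^2}\Big\rangle_N\le\frac14+C\epsilon .$$

*Moreover, $A(\hat\theta^\epsilon,b)\le\frac12+C\epsilon$ and $M(\hat\theta^\epsilon,b)\le4$.*

No regular variation is required of $\eta$. The restriction on the index of $b$ cannot be removed.

**Theorem 4.2.** *For every estimator there is an envelope $b$ of index $0$ with $A(\hat\theta,b)\ge1$. The bound is realized by a distribution with $\eta=b$.*

This is a statistical relative of the theorem of Delahaye and Germain-Bonne [1982] that no algorithm accelerates all logarithmically convergent sequences. Since Lemma 5.1 gives $A(T,b)\le1$ for every envelope, we obtain the exact adaptive constants.

**Corollary 4.3.** *With suprema taken over envelopes of the indicated index,*

$$\inf_{\hat\theta}\sup_{b:\,\rho<0}A(\hat\theta,b)=\frac12,\qquad\inf_{\hat\theta}\sup_{b:\,\rho=0}A(\hat\theta,b)=1 .$$

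*Remark 3.* The long-run averages converge on the scale $D_N=O(\log\log N)$, and we make no claim about moderate samples. The upper bound $1/2$ carries over to the average absolute error by the Cauchy–Schwarz inequality, but we have not determined the exact constant for that loss.

## 5 Proofs

We realize all samples on one probability space by writing $X_i=h(E_i)$, where the $E_i$ are independent standard exponential variables. We begin with two lemmas for the upper bounds and one for the lower bounds.

**Lemma 5.1.** *There are increasing events $\Omega_n$, defined in terms of $(E_i)$, and numbers $B_n$ with $B_n/b_n\downarrow1$, such that*

$$\mathbb P(\Omega_n^c)=O\big(e^{-\sqrt{\log n}/3}\big)=o(b_n^2)$$

*and, on $\Omega_n$, $|T_m-\theta|\le B_m$ for all $m\ge n$ and all $F\in\mathcal F(b)$. In particular, $A(T,b)\le M(T,b)\le1$.*

*Proof.* Let $m=2^j$, $k=\lfloor2^{\sqrt j}\rfloor$, $L=\log(m/k)$ and $S=E_{m-k,m}$. Put

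$$\mu(s)=\mathbb E\log(1+E_1/s)=\mathbb E(s+E_1)^{-1},$$

so that $\mu(s)\ge1/(1+s)$ and $|\mu'(s)|\le s^{-2}$. The denominator in (4) is $\mu(L)$. If $S\ge1$, then (1) gives

$$|\hat\theta_{m,k}-\theta Z|\le b(S)Z,\qquad\text{where }Z=\frac1{k\mu(L)}\sum_{i=1}^k\log\frac{E_{m-i+1,m}}S .$$

By Rényi's representation, $|\mathbb ES-L|\le1/k$ and $\operatorname{var}S\le1/k$. Given $S$, the $k$ excesses over $S$ form an ordered standard exponential sample. Hence

$$\mathbb E[Z\mid S]=\frac{\mu(S)}{\mu(L)},\qquad\operatorname{var}(Z\mid S)\le\frac{2(1+L)^2}{kS^2}.$$

By Chebyshev's inequality, the event $G_j=\{|S-L|\le k^{-1/4},\ |Z-1|\le k^{-1/4}\}$ fails with probability $O(k^{-1/2})$. On $G_j$, for large $j$ and $2^j\le n<2^{j+1}$,

$$|T_n-\theta|\le\theta_2k^{-1/4}+(1+k^{-1/4})\,b(L-1).$$

The right side is asymptotic to $b_n$, since $b$ is regularly varying, $L\sim\log n$, and $k$ grows faster than any power of $j$. Take $\Omega_n=\bigcap_{j\ge\lfloor\log_2n\rfloor}G_j$ for large $n$, and $\Omega_n=\emptyset$ otherwise. The probability bound follows from $\sum_{i\ge j}2^{-\sqrt i/2}=O(\sqrt j\,2^{-\sqrt j/2})$. $\square$

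If $\hat\theta_n$ is the clipped value of an estimate $a$, then on $\Omega_n$ its error is at most $\min(|a-\theta|,2B_n)$. Therefore, for $n\ge m$,

$$\begin{aligned}R_n(F)&\le\mathbb E[(a-\theta)^2\mathbf 1_{\Omega_m}]+4B_n^2\,\mathbb P(\Omega_m^c)+\theta_2^2\,\mathbb P(\Omega_n^c)\\&=\mathbb E[(a-\theta)^2\mathbf 1_{\Omega_m}]+o(1)\,b_n^2,\end{aligned} \tag{7}$$

where $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$ and $F$.

**Lemma 5.2.** *Let $c$ and $a$ be given by (5), and let $\vartheta$ be any real number.*

*(i) If $|c'-\vartheta|\le r'$ and $|T-\vartheta|\le r$, then $|c-\vartheta|\le r$.*

*(ii) We have*

$$(1-q)(a-\vartheta)^2\le(c-\vartheta)^2-q(c'-\vartheta)^2+\frac q{1-q}(r'-r)^2 .$$

*(iii) In a half step with $r=e^{-d}r'$, we have $|a-c|\le r/2$ and*

$$(1-e^{-2d})(a-\vartheta)^2\le(c-\vartheta)^2-e^{-2d}(c'-\vartheta)^2+dr^2/2 .$$

*Proof.* In (i), the interval in (5) meets $[\vartheta-r,\vartheta+r]$ at some point, and $c$ lies between that point and $T$.

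Expanding the squares shows that (ii) is an identity when $(r'-r)^2$ is replaced by $(c-c')^2$, and $|c-c'|\le r'-r$. This identity is a weighted form of the updating formula for sums of squares of Welford [1962].

For (iii), note that $\frac q{1-q}(r'-r)=r^2/(r+r')$ and $\frac q{1-q}(r'-r)^2=r^2\tanh(d/2)$. $\square$

For the lower bounds, put

$$\theta_0=\tfrac12(\theta_1+\theta_2),\qquad s_n=\log n+\sqrt{\log n},\qquad\beta_n=b(s_n)\sim b_n .$$

To a measurable function $g:[1,\infty)\to(\theta_1,\theta_2)$ we associate the distribution $F_g$ with $h(s)=s^{\theta_2}$ for $s\le1$ and $h(s)=\exp\int_1^sg(v)\,dv/v$ for $s\ge1$. If $|g-\theta|\le b$ for some $\theta\in(\theta_1,\theta_2)$, then $F_g$ belongs to $\mathcal F(b)$ and has index $\theta$. Given an estimator, let $\theta_n^*$ be its value at the sample $h(E_1\wedge s_n),\dots,h(E_n\wedge s_n)$.

**Lemma 5.3.** *Under $F_g$, the variable $\theta_n^*$ depends only on $(E_i)$ and the restriction of $g$ to $[1,s_n]$. It equals $\hat\theta_n$ on $\Gamma_n=\{\max_{i\le n}E_i\le s_n\}$. Almost surely $\Gamma_n$ holds for all large $n$, and so $\mathbb P(\Gamma_n)\to1$.*

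*Proof.* The first two assertions hold by definition. The last follows from the Borel–Cantelli lemma, since $\sum e^{-s_n}<\infty$ and $s_n\uparrow\infty$. $\square$

All priors below are independent of $(E_i)$.

### 5.1 Proof of Theorem 2.1

The prior is built from a martingale whose modulus is deterministic. Qiao and Valiant [2019] used a martingale of this kind to obtain a lower bound at all scales in a prediction problem.

We may assume $b_{n_1}<(\theta_2-\theta_1)/2$, taking $\epsilon_{n_1}=1$ otherwise. Let $\sigma=\inf_{n\ge n_1}\beta_n/b_n\in(0,1]$, which tends to $1$ with $n_1$. Let $p_i$ be the slope of $\sigma\varphi$ on $[x_{i+1},x_i]$, and put $p_0=0$. By concavity, $0<p_1\le\dots\le p_K$.

Call $i\le K$ a *contact* if $\varphi(x_i)=b_{n_i}$, and declare $K+1$ a contact. The index $1$ is a contact, and $p_i=p_{i-1}$ whenever $i$ is not one.

Let $Z_0=0$ and, given the past, let $Z_i=\pm p_i$ with probabilities $(1\pm Z_{i-1}/p_i)/2$. Then $(Z_i)$ is a martingale, and $Z_i=Z_{i-1}$ unless $i$ is a contact. Define

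$$c_i=\theta_0+\sum_{1\le j<i}Z_j(x_j-x_{j+1}),\qquad\theta=c_{K+1}=\theta_0+\sum_{j=1}^Kx_j(Z_j-Z_{j-1}).$$

Then $|c_i-\theta|\le\sigma\varphi(x_i)$ and $|c_i-\theta_0|\le b_{n_1}$.

Let $i^*$ be the first contact not smaller than $i$. Set $g=c_1$ on $[1,s_{n_1}]$, $g=c_{i^*}$ on $(s_{n_{i-1}},s_{n_i}]$ for $2\le i\le K$, and $g=\theta$ beyond $s_{n_K}$. On the $i$-th interval,

$$|g(s)-\theta|\le\sigma\varphi(x_{i^*})\le\sigma b_{n_i}\le\beta_{n_i}\le b(s).$$

Thus $F_g\in\mathcal F(b)$.

Since $Z_j=Z_{i-1}$ for $i\le j<i^*$, the restriction of $g$ to $[1,s_{n_i}]$ is a function of $Z_0,\dots,Z_{i-1}$. Lemma 5.3 and the orthogonality of martingale increments give the following bound on the Bayes risk:

$$\mathbb E(\hat\theta_{n_i}-\theta)^2\ge\mathbb P(\Gamma_{n_i})\,\mathbb E\operatorname{var}(\theta\mid Z_0,\dots,Z_{i-1})=\mathbb P(\Gamma_{n_i})\sum_{j\ge i}x_j^2(p_j^2-p_{j-1}^2).$$

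Finally, since $W_jx_j=1$,

$$\sum_iw_{n_i}\sum_{j\ge i}x_j^2(p_j^2-p_{j-1}^2)=\sum_jx_j(p_j^2-p_{j-1}^2)=\sum_jp_j^2(x_j-x_{j+1})=\sigma^2V(w).$$

The theorem follows with $1-\epsilon_{n_1}=\sigma^2\inf_{n\ge n_1}\mathbb P(\Gamma_n)$. $\square$

### 5.2 Proofs of Theorem 2.2 and Proposition 2.3

Fix $0<r_0<(\theta_2-\theta_1)/2$. Any measurable $u:(0,r_0]\to\{-1,1\}$ defines a member $F_g$ of $\mathcal F(b)$ through

$$g(s)=\theta_0+\int_{b(s)\wedge r_0}^{r_0}u(r)\,dr,\qquad\theta=\theta_0+\int_0^{r_0}u(r)\,dr. \tag{8}$$

*Proof of Proposition 2.3.* Let $F_0$ correspond to $u\equiv1$. Let $F_n$ correspond to $u=-1$ on $(0,\beta_n)$ and $u=1$ elsewhere. For large $n$ their indices differ by $2\beta_n$, and their samples of size $n$ coincide on $\Gamma_n$. The triangle inequality in $L^2$ gives

$$R_n(F_0)^{1/2}+R_n(F_n)^{1/2}\ge2\beta_n\,\mathbb P(\Gamma_n)^{1/2}\sim2b_n .$$

Hence $M\ge1$ and $\liminf R_n(F_0)^{1/2}/b_n\ge2-M$. Since $F_0$ does not depend on $n$, we get $A\ge2-M$. $\square$

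*Proof of Theorem 2.2.* Let $t\mapsto u(r_0e^{-t})$ be a telegraph signal [Kac, 1974] which starts at $1$ and changes sign at the points of a Poisson process of rate $1/2$. Let $\Pi$ be the resulting law of $F_g$ in (8). For $r'\le r$,

$$\mathbb E[u(r')\mid u(v),\,v\ge r]=(r'/r)\,u(r).$$

Discard the finitely many $n$ with $\beta_n>r_0$. Let $\mathcal G_n$ be generated by $(E_i)$ and $\{u(r):r\ge\beta_n\}$, and put

$$Y_n=\frac{\theta-g(s_n)}{\beta_n}=\frac1{\beta_n}\int_0^{\beta_n}u(r)\,dr\in[-1,1].$$

Given $\mathcal G_n$, the variable $u(\beta_n)Y_n$ has a fixed law. If $Y$ has this law, then

$$\mathbb EY=\int_0^1r\,dr=\frac12,\qquad\mathbb EY^2=2\int_0^1\!\!\int_0^r\frac{r'}r\,dr'\,dr=\frac12,$$

so $\operatorname{var}Y=1/4$. Both $1$ and $-1$ lie in the support of $Y$. The first is approached by a long stretch with no sign change, and the second by one early change followed by such a stretch.

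Let $y_n$ be the projection of $(\theta_n^*-g(s_n))/\beta_n$ on $[-1,1]$. It is $\mathcal G_n$-measurable, and

$$|\theta_n^*-\theta|\ge\beta_n|Y_n-y_n|. \tag{9}$$

For an even Lipschitz function $\psi$ on $[-2,2]$, set

$$\xi_n=\psi(Y_n-y_n)-\mathbb E[\psi(Y_n-y_n)\mid\mathcal G_n].$$

These variables are uniformly bounded. If $m\le n$, then $Y_m$ is within $\beta_n/\beta_m$ of the $\mathcal G_n$-measurable variable $\beta_m^{-1}\int_{\beta_n}^{\beta_m}u$. As $\mathbb E[\xi_n\mid\mathcal G_n]=0$, it follows that

$$|\mathbb E\,\xi_m\xi_n|=O(\beta_n/\beta_m)=O(e^{D_m-D_n}).$$

Since $\sum_{n\ge m}d_ne^{D_m-D_n}\le d_m+1$, we obtain $\mathbb E\langle\xi_n\rangle_N^2=O(1/D_N)$.

Let $N_l$ be the first $N$ with $D_N\ge l^2$. By the Borel–Cantelli lemma, $\langle\xi_n\rangle_{N_l}\to0$ almost surely. Boundedness and $D_{N_{l+1}}/D_{N_l}\to1$ extend this to all $N$. Therefore, almost surely,

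$$\liminf_N\,\langle\psi(Y_n-y_n)\rangle_N\ge\min_{|y|\le1}\mathbb E\,\psi(Y-y).$$

For $\psi(x)=x^2$, the minimum is $1/4$. For $\psi(x)=(|x|-1+\delta)_+$ with $0<\delta<1$, it is positive, so $|Y_n-y_n|>1-\delta$ infinitely often. Both almost sure assertions now follow from (9), Lemma 5.3, $\beta_n\sim b_n$ and Fubini's theorem. Fatou's lemma gives $A\ge1/2$. $\square$

### 5.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* On $\Omega_{n_1}$ we have $|T_{n_i}-\theta|\le B_{n_i}\le r_i$. By Lemma 5.2(i), $|c_i-\theta|\le r_i$ for all $i$. Multiplying Lemma 5.2(ii) by $W_i$ gives, for $i\ge2$,

$$w_{n_i}(a_i-\theta)^2\le W_i(c_i-\theta)^2-W_{i-1}(c_{i-1}-\theta)^2+\frac{(r_{i-1}-r_i)^2}{x_{i-1}-x_i}.$$

Also $w_{n_1}(a_1-\theta)^2=W_1(c_1-\theta)^2$. Summing, we find that on $\Omega_{n_1}$,

$$\sum_iw_{n_i}(a_i-\theta)^2\le\frac{r_K^2}{x_K}+\sum_{i=2}^K\frac{(r_{i-1}-r_i)^2}{x_{i-1}-x_i}=\Big(\frac{B_{n_1}}{b_{n_1}}\Big)^2V(w).$$

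By (7) with $m=n_1$, the remaining contribution to the risk is $o(1)\sum w_nb_n^2$. By (3), this is $o(1)V(w)$ uniformly in $w$. $\square$

*Proof of Theorem 3.2.* Split the integers $n\ge5$ into consecutive finite blocks, such that $\sum d_n\ge l$ over the $l$-th block. Only $O(D_N^{1/2})$ blocks meet $[5,N]$.

In a block starting at $m$, put $r_n=(B_m/b_m)b_n$ and $c_m=a_m=T_m$, and continue by half steps with the estimates $T_n$. Let $\tilde\theta_n$ be the clipped value of $a_n$, and let $\tilde\theta_4=T_4$. On $\Omega_m$, Lemma 5.2 gives $|c_n-\theta|\le r_n$ and $|a_n-\theta|\le3r_n/2$. By (7), $M(\tilde\theta,b)\le3/2$.

Divide the inequality of Lemma 5.2(iii) by $r_n^2$ and sum. On $\Omega_m$, for every $N$ in the block,

$$\sum_{m<n\le N}(1-e^{-2d_n})\frac{(a_n-\theta)^2}{r_n^2}\le1+\frac12\sum_{m<n\le N}d_n .$$

Since $1-e^{-2d_n}\sim2d_n$, (7) gives, uniformly in $F$ and $N$ as $m\to\infty$,

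$$\sum_{m\le n\le N}d_n\frac{R_n(F)}{b_n^2}\le\Big(\frac14+o(1)\Big)\sum_{m\le n\le N}d_n+O(1).$$

Adding the blocks yields $A(\tilde\theta,b)\le1/2$.

By Minkowski's inequality and Lemma 5.1, the estimator $2\gamma\tilde\theta+(1-2\gamma)T$ has $M\le1+\gamma$ and $A\le1-\gamma$. Proposition 2.3 forces equality in both. The last assertion follows from Theorem 2.2 and Proposition 2.3. $\square$

### 5.4 Proof of Theorem 4.1

Write $\alpha=-\rho>0$. Then

$$d_n\sim\alpha(t_n-t_{n-1}),\qquad D_n\sim\log(1/b_n)\sim\alpha t_n. \tag{10}$$

The letter $C$ denotes absolute constants.

#### 5.4.1 The selected radius is not too large

Define $\bar\lambda_n$ by $r_n(\bar\lambda_n)=e^\epsilon b_n$, that is,

$$\bar\lambda_n=\{\log(\theta_2/b_n)-\epsilon\}\,t_n^{-1-\epsilon^2}.$$

By (10), this sequence is eventually decreasing and is asymptotic to $\alpha t_n^{-\epsilon^2}$. Let $\nu_n=\lceil\exp t_n^3\rceil$. Then $\nu_n\le n$ for large $n$, $\bar\lambda_n\tau_{\nu_n}\to0$, and $\mathbb P(\Omega_{\nu_n}^c)=o(b_n^2)$ by Lemma 5.1.

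Let $n$ be large and work on $\Omega_{\nu_n}$. For $\nu_n\le m\le n$,

$$r_m(\bar\lambda_n)\ge r_m(\bar\lambda_m)=e^\epsilon b_m\ge|T_m-\theta|.$$

For $m<\nu_n$, we have $r_m(\bar\lambda_n)\ge\theta_2-\theta_1\ge|T_m-\theta|$. Thus $\bar\lambda_n$ is compatible at $n$. Since $\delta_n\tau_n\le\epsilon$, we conclude that

$$r_n\le e^{2\epsilon}b_n. \tag{11}$$

The value $\lambda_n$ is also compatible at $n$. Let $\vartheta$ be a common point of its intervals. Applying Lemma 5.2(i) from the last restart onwards gives $|c_n-\vartheta|\le r_n$. Hence

$$|c_n-T_n|\le2r_n,\qquad|a_n-T_n|\le\tfrac52r_n. \tag{12}$$

As $1+\frac52e^{2\epsilon}<4$, the normalized errors $y_n=|c_n-\theta|/b_n$ and $f_n=|a_n-\theta|/b_n$ are at most $4$ on $\Omega_{\nu_n}$, for all large $n$ and all $F\in\mathcal F(b)$. This proves $M(\hat\theta^\epsilon,b)\le4$.

Almost surely, $\Omega_{\nu_n}$ holds for all large $n$. Fix such a realization. In the next two subsections we discard a finite initial segment of indices.

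#### 5.4.2 Counting the restarts

Let $z_n=\log(r_n/b_n)$, so that $z_n\le1$ by (11). Call $n$ *active* if $z_n\ge-5$, and *quiet* otherwise. We have

$$z_n-z_{n-1}=d_n-d_n'+(\lambda_{n-1}-\lambda_n)\tau_n, \tag{13}$$

where

$$d_n'=\lambda_{n-1}(\tau_n-\tau_{n-1})=\{\log(\theta_2/b_{n-1})-z_{n-1}\}(\tau_n/\tau_{n-1}-1).$$

By (10), the last expression is asymptotic to $(1+\epsilon^2)d_n$ when $z_{n-1}$ is replaced by any constant. Therefore

$$d_n'\ge d_n\ \text{ always},\qquad d_n'\le(1+2\epsilon^2)d_n\ \text{ if }z_{n-1}\ge-6. \tag{14}$$

Put $\zeta_n=\max(z_n,-6)\in[-6,1]$, and suppose that $\delta_n=\delta_{n-1}$. The last term in (13) vanishes if $n$ is not a restart, and is at least $\delta_n\tau_n\ge\epsilon/2$ if it is. Considering separately the cases $z_{n-1}\ge-6$ and $z_{n-1}<-6$, we get

$$\zeta_n-\zeta_{n-1}\ge-2\epsilon^2d_n+\tfrac\epsilon2\,\mathbf 1\{n\text{ is an active restart}\}.$$

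The sequence $\delta_n$ changes only $O(\log t_N)=o(D_N)$ times up to $N$, and $\zeta_n$ is bounded. So the number $J_N$ of active restarts up to $N$ satisfies

$$J_N\le(4\epsilon+o(1))D_N. \tag{15}$$

By (13) and (14), an active index that is not a restart is preceded by an active index. The indices up to $N$ can therefore be split into at most $2J_N+3$ runs of consecutive integers. Each run is either entirely quiet, or entirely active with no restart after its first index.

#### 5.4.3 The error on a run

We show that every such run $I$ satisfies

$$\sum_{n\in I}d_nf_n^2\le\Big(\frac14+C\epsilon\Big)\sum_{n\in I}d_n+C. \tag{16}$$

Suppose first that $I$ is active. At each $n\in I$ after the first, the estimator makes a half step with $d=d_n'$. Divide Lemma 5.2(iii), with $\vartheta=\theta$, by $b_n^2$. Using (11), (14) and $y_{n-1}\le4$, we obtain

$$\begin{aligned}(1-e^{-2d_n})f_n^2&\le y_n^2-e^{-2(d_n'-d_n)}y_{n-1}^2+\tfrac12e^{4\epsilon}d_n'\\&\le y_n^2-y_{n-1}^2+\big(\tfrac12+C\epsilon\big)d_n .\end{aligned}$$

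Summation gives (16), because $d_n\to0$ and $y_n,f_n\le4$.

Suppose now that $I$ is quiet. For $m\in I$, let $n$ be the first index with $D_n-D_m\ge2$. The indices $m$ for which $n\notin I$ have total weight at most $3$, and contribute at most $48$ to (16).

For the other indices, $n$ is quiet and $b_n\sim e^{-2}b_m$. Define $\lambda'$ by $r_n(\lambda')=e^{-5}b_n$. Then $\lambda_n\ge\lambda'$, and (10) gives $\lambda'(\tau_n-\tau_m)\to2(1+\epsilon^2)$. Thus

$$r_m(\lambda_n)\le r_m(\lambda')=e^{-5+2\epsilon^2+o(1)}b_m\le e^{-4}b_m .$$

Compatibility of $\lambda_n$ at $n$ implies $|T_m-T_n|\le2e^{-4}b_m$. Since $m$ is also quiet, (12) gives

$$f_m\le\frac{|a_m-T_m|+|T_m-T_n|+|T_n-\theta|}{b_m}\le\tfrac52e^{-5}+2e^{-4}+e^{-2}+o(1)<\tfrac12 .$$

This proves (16) for quiet runs.

Summing (16) over the runs and using (15) yields $\limsup_N\langle f_n^2\rangle_N\le\frac14+C\epsilon$ almost surely. Projection on $[\theta_1,\theta_2]$ does not increase the error, so the first assertion of the theorem follows. Finally, Section 5.4.1 gives $R_n(F)/b_n^2\le\mathbb E[f_n^2\wedge16]+o(1)$. The reverse Fatou lemma then gives the bound on $A$. $\square$

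### 5.5 Proof of Theorem 4.2

We choose the envelope at random. For $j\ge1$, let $L_j=L_0e^{-j^3}$ and $v_j=L_{j+1}/j$. Let the $U_j$ be independent, with $U_j$ uniform on $[L_j,2L_j]$.

Construct a continuous function $g$, with $g(1)=\theta_0$, in successive stages. During stage $j$ it decreases by $U_j$, linearly in $\log s$, with slope $-v_j$. This stage has length $U_j/v_j\ge j$ in $\log s$, so the stages cover $[1,\infty)$. Put

$$\theta=\theta_0-\sum_jU_j,\qquad b=g-\theta,$$

with $L_0>0$ small enough that $\theta>\theta_1$ always. During stage $j$ we have $L_{j+1}\le b\le3L_j$ and $|sb'(s)/b(s)|\le1/j$. Thus $b$ is an envelope of index $0$, and $F_g\in\mathcal F(b)$ has $\eta=b$.

Let $I_j$ be the set of $n\ge5$ such that $[\log(n-1),s_n]$ lies in stage $j$. With $\chi_n=g(\log n)-\theta_n^*$, we have, for $n\in I_j$,

$$\frac{\theta_n^*-\theta}{b_n}=1-\frac{\chi_n}{b_n},\qquad d_n\le\frac{b_{n-1}-b_n}{b_n}=\frac{v_j(t_n-t_{n-1})}{b_n}.$$

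The total gain over the constant $1$ on $I_j$ is at most

$$\Delta_j=\sum_{n\in I_j}d_n\{1-(1-\chi_n/b_n)^2\}_+ .$$

Condition on $(E_i)$ and on all $U_i$ with $i\ne j$. The set $I_j$ is contained in the set $\bar I_j$ obtained when $U_j=2L_j$, and $\sum_{n\in\bar I_j}v_j(t_n-t_{n-1})\le2L_j$. On $\{n\in I_j\}$, Lemma 5.3 shows that $\chi_n$ does not depend on $U_j$, while $b_n$ equals $U_j$ plus a constant. Moreover,

$$\int_0^\infty\{1-(1-\chi/y)^2\}_+\frac{dy}y=2\cdot\mathbf 1\{\chi>0\}.$$

Integrating against the density $1/L_j$ of $U_j$ gives $\mathbb E\Delta_j\le4$. Hence, almost surely, $\sum_j\Delta_j/j^2<\infty$, and so $\sum_{i\le j}\Delta_i=O(j^2)$.

If $n$ belongs to no $I_j$, then $[\log(n-1),s_n]$ contains an endpoint $s$ of a stage, and $[\log(n-1),\log n]\subset[s/4,2s]$. The indices attached to one endpoint therefore have total weight at most $\log8$.

When $\log N$ lies in stage $j$, we have $D_N\ge j^3-O(1)$. It follows that, almost surely,

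$$\Big\langle\frac{(\theta_n^*-\theta)^2}{b_n^2}\Big\rangle_N\ge1-\frac{O(j^2)}{D_N}\longrightarrow1 .$$

By Lemma 5.3 and Fubini's theorem, there is a realization of $(U_j)$ for which $\liminf_N\langle(\hat\theta_n-\theta)^2/b_n^2\rangle_N\ge1$ almost surely under $F_g$. Fatou's lemma gives $A(\hat\theta,b)\ge1$. $\square$
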